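# THE LEARNING CURVE SETS THE PRICE: ON OPTIMAL UNLEARNING IN A ONE-PASS MODEL OF PRETRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data that enters pretraining early has been observed to resist unlearning more than data that enters late. Existing explanations concern particular training procedures, so they leave open whether better algorithms could remove the effect. We determine the best achievable performance, over training and unlearning algorithms jointly, in a statistical model of pretraining. A stream contains *texts*, which teach a shared latent parameter, and *records*, about which the model is later questioned from memory. The forget set is a random subset of the texts in a time window. We assume log-concavity, sub-Gaussian gradients, one pass over the records, a model that keeps a small fraction of each record, and a certified unlearner that rereads few records. Up to explicit error terms, deleting the forget set then costs as much as discarding every text in its window. Moving the window earlier raises the optimal risk by its relative length times the drop in the learning curve between the two entry times. A second pass removes the dependence on entry time. In a Gaussian example, the memory condition is sharp in order.

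## 1 INTRODUCTION

Machine unlearning asks for a model that no longer depends on specified training data, at a small fraction of the cost of retraining (Cao & Yang, 2015; Bourtoule et al., 2021). Most benchmarks for language models insert the forget set by fine-tuning. Anonymous (2026) insert it at different stages of pretraining and find that standard methods remove it less effectively when it enters earlier, even at comparable fit. They suggest that early data shapes features on which later knowledge is built.

Their theory shows that early exposure moves a two-layer linear network farther from the retrained one. That distance is only an upper bound on unlearning cost, and their experiments do not separate entry time from total exposure. They leave open the best performance achievable under different acquisition histories. This leads to our central question: *If both training and unlearning may be redesigned, does early data still cost more to remove, and by how much?*

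We answer it in a model that isolates the suggested mechanism. Texts teach a shared representation. Records are too large to store, so each must be summarized through the representation available when it arrives. Let $\ell(n)$ be the Bayes risk after $n$ texts. Suppose the forget set is scattered at random over a window that starts at stage $\tau$ and covers a fraction $w$ of the $T$ training steps. Under the regularity and resource conditions of Theorem 3.4, the optimal risk after unlearning is asymptotically

$$
R^\star(\tau,w)=\frac1T\sum_{n=1}^{(1-w)T}\ell(n)\;+\;w\,\ell(\tau T). \tag{1}
$$

The data are exchangeable, and the size and duration of the exposure can be held fixed. The dependence on $\tau$ is therefore an effect of timing alone. The lower bound allows any architecture, optimizer, sharding scheme or auxiliary state within the memory budget.

We first formulate the problem (Section 3.1) and establish (1), together with a lower bound that needs no convexity (Section 3.2). We then evaluate it for a two-layer linear teacher (Section 3.3). Section 4 identifies the cause of the effect: the single pass combined with limited memory.

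## 2 RELATED WORK

Feng et al. (2026) show that early exposure makes capabilities more robust to later fine-tuning. Yu et al. (2025) show that the outcome of local unlearning methods depends on the order of training stages. In the opposite direction, noisy convex SGD protects its earliest examples best (Feldman et al., 2018). These results concern specific training dynamics.

Several unlearning lower bounds are information-theoretic. Huang & Canonne (2023) treat unlearners without side information. Cherapanamjeri et al. (2025) bound the storage needed to unlearn in realizability testing. Radić et al. (2026) bound what a given learner must memorize to reproduce its retraining targets. Cheng et al. (2026) and Xie et al. (2026) bound the error of unlearners that receive a prescribed trained model and part of the retain set. To our knowledge, no earlier work determines how the risk, optimized over both algorithms, depends on when the data arrived.

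Our recall task follows the long-tail view of memorization (Feldman, 2020; Brown et al., 2021). The proof correlates outputs with scores, as in fingerprinting arguments for privacy (Bun et al., 2014; Cai et al., 2023). It also uses the covariance representation of Helffer & Sjöstrand (1994), an information inequality in the style of Russo & Zou (2016), and an argument related to presampling (Unruh, 2007). The new step shows that, for a compressed model, a random forget set fingerprints its entire window. The matching algorithm is a form of sharding (Bourtoule et al., 2021).

## 3 METHODS

Section 3.1 defines the task and the resources. Section 3.2 gives the general result, and Section 3.3 makes it explicit. Throughout, $C$ and $c$ are positive absolute constants, information is measured in nats, and all spaces are standard Borel.

### 3.1 Problem Formulation

**Data.** Let $d\le T$ and draw a latent parameter $\mu\sim\pi_0$ in $\mathbb R^d$. Given $\mu$, the *texts* $z_1,\dots,z_T$ are i.i.d. with density $p_\mu$. The *records* $x_1,\dots,x_T$ are i.i.d. with law $P_x$ and independent of $(\mu,z)$. Step $t$ presents $(z_t,x_t)$.

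The final model is given only an index $i$ and must predict $Y_i=g(x_i,\mu)$. We identify it with its answers $\hat Y\in\mathbb R^T$. Its risk and the learning curve are

$$
R=\frac1T\sum_{i=1}^T\mathbb E(\hat Y_i-Y_i)^2,\qquad \ell(n)=\mathbb E\,\mathrm{Var}(Y_1\mid x_1,z_{1:n}).
$$

Call a random vector $v$ *$\alpha$-sub-Gaussian* if $\mathbb E e^{\langle u,v\rangle}\le e^{\alpha\|u\|^2/2}$ for all $u$. Write $s_t=\nabla_\mu\log p_\mu(z_t)$ for the score, and fix $\beta\ge1$.

**Assumption 3.1.** *The density $p_\mu(z)$ is positive and $C^1$ in $\mu$. Each $g(x,\cdot)$ is $C^1$ and Lipschitz, and $\mathbb EY_1^2\le1$. For every fixed $\mu$, the score $s_1$ is $(\beta/T)$-sub-Gaussian and $\nabla_\mu g(x_1,\mu)$ is $(\beta/d)$-sub-Gaussian.*

**Assumption 3.2.** *The function $-\log\pi_0$ is $1$-strongly convex, and $\mu\mapsto-\log p_\mu(z)$ is convex for every $z$. Each of these functions is smooth with bounded Hessian.*

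The scaling spreads the learning of $\mu$ over the whole run. With a standard Gaussian prior, the assumptions cover logistic regression with $N(0,I/d)$ covariates, where $\beta=O(T/d)$. They also cover nonlinear targets such as $\tanh(\langle x,\mu\rangle/\sqrt d)$ with $x\sim N(0,I)$.

**Learners.** A *one-pass learner with budget $k\ge1$* computes its state $M_t$ as an arbitrary randomized function of $(M_{t-1},z_{1:t},x_t)$, subject to

$$
I(x_{1:t};M_t\mid z_{1:t})\le kT\qquad\text{for all }t. \tag{2}
$$

This includes every streaming algorithm whose weights, checkpoints and logs fit in $kT$ bits. Storing texts is free, and computation is unlimited.

**Requests.** The window is $W=\{\tau T+1,\dots,(\tau+w)T\}\subseteq[T]$, with $\tau T$ and $wT$ integers. The forget set $F$ is a uniformly random $m$-subset of $W$, independent of training, and $\gamma=m/|W|>0$ is its share of the window. The request deletes the texts $(z_t)_{t\in F}$. The learner may know $W$ and $m$.

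The *unlearner* receives $M_T$, $F$ and all texts. It adaptively rereads at most $\rho T$ records, where $\rho\in[0,1]$, and outputs $\hat Y$.

**Definition 3.3 (Certified unlearning).** *The pair of algorithms satisfies $(\varepsilon,\delta)$-unlearning if some randomized function $\hat Y^\circ$ of $F$ and the retained data obeys, for every event $E$,*

$$
\Pr[(z,x,F,\hat Y)\in E]\le e^\varepsilon\Pr[(z,x,F,\hat Y^\circ)\in E]+\delta .
$$

The usual $(\varepsilon,\delta)$-indistinguishability from retraining implies this condition. Here the reference can be any procedure that does not see the deleted texts.

### 3.2 General Information-Theoretic Perspective

We collect the resources in one parameter:

$$
\eta=\frac1\gamma\left(\frac{k+e^\varepsilon}{d}+(k\rho)^{1/3}+\sqrt\delta\right).
$$

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, with $R^\star$ as in (1):*

*(a) Every one-pass learner with budget $k$ and every unlearner with $\rho T$ rereads that together satisfy $(\varepsilon,\delta)$-unlearning have*

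$$R\ge R^\star(\tau,w)-C\beta\,\eta^{1/4}.$$

*(b) There is a one-pass learner with budget $k$, independent of $(\tau,w,m)$, and a $(0,0)$-unlearner that reads no data, with*

$$R\le R^\star(\tau,w)+C\beta^2k^{-1/3}.$$

*With no request, both bounds hold with $R_0=\frac1T\sum_{n=1}^T\ell(n)$ in place of $R^\star$.*

For fixed $\beta$, the bounds meet when $k\to\infty$ and $\eta\to0$. For example, fix $\gamma$ and $\varepsilon$, let $d\to\infty$, and take $k=\log d$, $\rho=o(1/\log d)$ and $\delta\to0$. If instead $d=T$, $k=\log T$ and $\rho=\delta=0$, a forget set of only $\log^2T$ texts suffices.

All proofs are deferred to Appendix A.

**Intuition.** Let $\mathcal S_i=[i]\setminus W$ and $n_i=|\mathcal S_i|$. Then $R^\star=\frac1T\sum_i\ell(n_i)$, so record $i$ benefits only from the texts in $\mathcal S_i$. The other texts are lost for three different reasons.

(i) *Later texts.* The record was compressed before they arrived, so it cannot be reinterpreted in their light.

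(ii) *Forget texts.* Certification prevents the output from correlating with them.

(iii) *Retained texts in the window.* The learner did not know which texts would be deleted. Its summary of a record is too short to separate the contribution of $F$ from that of the rest of $W$.

**Corollary 3.5.** *The limiting cost of unlearning in Theorem 3.4 is*

$$
R^\star(\tau,w)-R_0=\frac1T\sum_{n=(1-w)T+1}^{T}\big(\ell(\tau T)-\ell(n)\big).
$$

*For windows of equal length and $\tau_1<\tau_2$,*

$$
R^\star(\tau_1,w)-R^\star(\tau_2,w)=w\,\big(\ell(\tau_1T)-\ell(\tau_2T)\big)\ge0 .
$$

*For exposure throughout training, $R^\star(0,1)=\ell(0)$, the risk with no texts at all. In every case, retraining in one pass with budget $k$ achieves risk at most $R_0+\beta^2\gamma+C\beta^2k^{-1/3}$.*

Thus a forget set with small $\gamma$ is almost irrelevant to retraining, yet removing it afterwards can erase everything gained from the texts.

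**Remark 3.6.** *Fit is matched across stages. The learner in (b) is the same for every $\tau$. Moreover, the posterior of $\mu$ is symmetric in the texts, so its loss on the forget texts has the same law for every $\tau$.*

**Key Observation:** *The price of deletion is set by how much the model still had to learn when the data arrived.*

Without log-concavity, the same argument gives a van Trees inequality (Gill & Levit, 1995) with sample size $n_i$. It applies, for instance, to neural likelihoods that satisfy Assumption 3.1.

**Proposition 3.7.** *Let Assumption 3.1 hold with $\pi_0=N(0,I)$. Put $a(x)=\mathbb E_\mu\nabla_\mu g(x,\mu)$ and $\kappa=\mathbb E\|a(x_1)\|^2$. Every pair of algorithms as in Theorem 3.4(a) has*

$$
R\ge\frac1T\sum_{i=1}^T\frac{\kappa}{1+\beta n_i/T}-C\beta\,\eta^{1/4}.
$$

### 3.3 Two-Layer Linear Teachers

Consider

$$
\mu\sim N(0,I_d),\quad z_t\mid\mu\sim N\big(\mu,\tfrac T\beta I_d\big),\quad x_i\sim N(0,I_d),\quad Y_i=\frac{\langle x_i,\mu\rangle}{\sqrt d}. \tag{3}
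$$

The target is the network $e_i\mapsto W_2W_1e_i$, with $W_1=[x_1,\dots,x_T]$ and $W_2=\mu^\top/\sqrt d$. Both assumptions hold, and $\ell(n)=1/(1+\beta n/T)$. As $T\to\infty$,

$$
R^\star(\tau,w)\to\frac{\log(1+\beta(1-w))}{\beta}+\frac{w}{1+\beta\tau}.
$$

For fixed $w$, this is strictly decreasing in $\tau$. With $\beta=100$ and $w=0.1$, the limiting risk before deletion is about $0.046$. Deleting from the last tenth of training adds about $0.00006$. Deleting equally many texts from the first tenth adds about $0.099$. A benchmark that tests only late insertion would miss almost all of this cost.

## 4 RESULTS

We now ask two questions. (1) Is the single pass responsible for the timing effect? (2) How much memory removes the cost?

### 4.1 A Second Pass Removes the Timing Effect

A *multi-pass learner* computes $M_T$ from the whole corpus, subject to (2) at $t=T$ only.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, parts (a) and (b) of Theorem 3.4 hold for multi-pass learners with $\ell((1-w)T)$ in place of $R^\star(\tau,w)$. Two passes suffice in (b).*

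The duration of exposure therefore matters for any number of passes. At fixed duration, entry time matters only for a single pass.

### 4.2 The Memory Threshold

**Proposition 4.2.** *In model (3), there is a one-pass learner with budget $k$ and a $(0,Te^{-d})$-unlearner that rereads no records, with*

$$R\le R_0+\beta\gamma+\frac{1+6\beta\gamma d}{k}.$$

Fix $\beta$, take $d\ge4\log T$, and let $\gamma\to0$ with $\gamma d\to\infty$. For unlearners of this kind, the full cost in Corollary 3.5 is paid when $1\ll k\ll\gamma d$, and it vanishes when $k\gg\gamma d$. The relevant comparison is between the compression ratio $k/d$ and the forget share $\gamma$.

**Remark 4.3.** *The forget set may be tiny compared with the model. Suppose $G$ independent copies of the problem ("topics") are streamed in parallel into a state of $kGT$ bits. Let the request, the rereads and the risk concern one uniformly random topic. Then Theorem 3.4(a) holds unchanged, with $\gamma$ the share within that topic's window.*

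## 5 CONCLUSION

In our model, the difficulty of removing early data survives optimization over both algorithms. It arises because later knowledge is compressed through a representation that contains the forget set, and its size can be read from the learning curve. The results also point to remedies: a second pass, more memory per record, or confining removable data to a short, late window.

The analysis has limitations. The task is closed-book recall with squared loss, each record appears once, and requests delete texts only. The matching bounds need log-concavity, and the error exponents are not optimized. The lower bound concerns certified removal, which is stronger than a high forget-set perplexity. We do not show that this mechanism accounts for the transformer experiments of Anonymous (2026).

## A PROOFS

We prove three lemmas and then derive the stated results. Put $\theta=k/d+(k\rho)^{1/3}$, so that $\theta\le\gamma\eta$.

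We use standard moment and net estimates (Vershynin, 2018, Sections 2.5 and 4.4). An $\alpha$-sub-Gaussian $v\in\mathbb R^d$ is centered, has covariance at most $\alpha I$, and satisfies

$$
\mathbb E\langle u,v\rangle^4\le16\alpha^2\|u\|^4,\qquad \mathbb E\|v\|^4\le16\alpha^2d^2,\qquad \Pr[\|v\|^2>C_0\alpha d]\le e^{-d}.
$$

A matrix $A$ with $T\ge d$ independent such rows satisfies $\mathbb E\|A\|_{\rm op}^2\le C_0\alpha T$ and $\Pr[\|A\|_{\rm op}^2>C_0\alpha T]\le e^{-T}$. Here $C_0$ is an absolute constant.

### A.1 Preliminary Lemmas

The first lemma expresses the value of additional texts through their scores.

**Lemma A.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\mathcal S\subseteq[T]$. There is a vector $\psi(x,\mu,z_{\mathcal S})$, which is $(\beta/d)$-sub-Gaussian in $x\sim P_x$ for every $(\mu,z_{\mathcal S})$, such that for all $\mathcal S'\supseteq\mathcal S$,*

$$
\mathbb E[Y_i\mid x_i,z_{\mathcal S'}]-\mathbb E[Y_i\mid x_i,z_{\mathcal S}]
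=\mathbb E\Big[\Big\langle\psi(x_i,\mu,z_{\mathcal S}),\sum_{t\in\mathcal S'\setminus\mathcal S}s_t\Big\rangle\Bigm|x_i,z_{\mathcal S'}\Big].
$$

*Consequently, $0\le\ell(n)-\ell(n')\le\beta^2(n'-n)/T$ for $n\le n'$.*

*Proof.* Let $\pi\propto e^{-\Phi}$ be the posterior given $z_{\mathcal S}$. The Hessian of $\Phi$ is bounded and at least $I$. Consider the diffusion $d\mu_u=-\nabla\Phi(\mu_u)\,du+\sqrt2\,dB_u$ started at $\mu$, with semigroup $P_u$. Its Jacobian solves $\dot J_u=-\nabla^2\Phi(\mu_u)J_u$, so $\|J_u\|_{\rm op}\le e^{-u}$. Define

$$
\psi=\int_0^\infty\nabla P_u\,g(x,\cdot)(\mu)\,du=\int_0^\infty e^{-u}\,\mathbb E\big[(e^uJ_u)^\top\nabla_\mu g(x,\mu_u)\big]\,du .
$$

The diffusion does not depend on $x$. Hence $\psi$ is an average of contractions of $(\beta/d)$-sub-Gaussian vectors, and it is $(\beta/d)$-sub-Gaussian by Jensen's inequality.

The semigroup is ergodic and self-adjoint on $L^2(\pi)$, with Dirichlet form $\mathbb E_\pi\langle\nabla f,\nabla h\rangle$ (Bakry et al., 2014). Integrating $\frac{d}{du}\mathbb E_\pi[hP_ug]=-\mathbb E_\pi\langle\nabla P_ug,\nabla h\rangle$ gives

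$$\mathrm{Cov}_\pi(g(x,\cdot),h)=\mathbb E_\pi\langle\psi,\nabla h\rangle\qquad\text{for }h\in H^1(\pi).$$

Take $h(\mu)=\prod_{t\in\mathcal S'\setminus\mathcal S}p_\mu(z_t)$. It lies in $H^1(\pi)$, because $h$ and $\nabla h$ grow at most exponentially while $\pi$ has Gaussian tails. Since $\nabla h=h\sum_{t\in\mathcal S'\setminus\mathcal S}s_t$, dividing by $\mathbb E_\pi h$ proves the identity.

For $\mathcal S=[n]$ and $\mathcal S'=[n']$, the left side has second moment $\ell(n)-\ell(n')$. By Jensen's inequality, this is at most $\frac\beta d\,\mathbb E\|\sum_{n<t\le n'}s_t\|^2\le\beta^2(n'-n)/T$. □

The second lemma shows that a compressed state cannot evaluate the records in a fresh direction, even with some adaptive rereading.

**Lemma A.2.** *Let $x_1,\dots,x_n$, with $n\le T$, be i.i.d. with law $P_x$ and independent of $Z$. Assume that:*

- *$I(x_{1:n};M\mid Z)\le kT$;*
- *each $a_i=a_i(x_i,Z)\in\mathbb R^d$ is $\alpha$-sub-Gaussian given $Z$;*
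- *$\omega$ is independent of $(x_{1:n},M)$ given $Z$;*
- *each $V_i=V_i(Z,\omega)$ satisfies $\|V_i\|^2\le\lambda d$ and $\mathbb E[V_iV_i^\top\mid Z]\preceq\lambda I$.*

*If a deterministic algorithm given $(Z,M,\omega)$ adaptively reads at most $\rho T$ records and outputs $y\in\mathbb R^n$ with $\mathbb E\|y\|^2<\infty$, then*

$$
\Big|\sum_i\mathbb E\,y_i\langle a_i,V_i\rangle\Big|\le C\sqrt{\alpha\lambda d\,\theta\,T\,\mathbb E\|y\|^2}.
$$

*Proof.* **Repeated runs.** Take $K$ copies $\omega_1,\dots,\omega_K$ that are i.i.d. and independent of $(x,M)$ given $Z$. Run the algorithm on each in turn, revealing a record when it is first read. Afterwards reveal the remaining records in increasing order.

Let $\mathcal G_j$ be generated by $(Z,M,\omega_{1:K})$ and the first $j$ revealed records. The next index $I_{j+1}$ is $\mathcal G_j$-measurable. For fixed $(Z,M,\omega_{1:K})$, the reordering $x\mapsto(x_{I_1},\dots,x_{I_n})$ is a bijection preserving $P_x^{\otimes n}$. The chain rule therefore gives

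$$
\sum_{j=0}^{n-1}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x_{I_{j+1}}\mid\mathcal G_j)\,\|\,P_x\big)=I(x_{1:n};M\mid Z)\le kT .
$$

By the Donsker–Varadhan inequality, $\|\mathbb E_Qa\|^2\le2\alpha\,\mathrm{KL}(Q\|P_x)$ whenever $a$ is $\alpha$-sub-Gaussian under $P_x$. Let $\nu_i$ be the number of records revealed before $x_i$. It is a stopping time, and we obtain

$$
\sum_i\mathbb E\big\|\mathbb E[a_i\mid\mathcal G_{\nu_i}]\big\|^2\le2\alpha kT. \tag{4}
$$

**A run that learns little.** Let $N_r$ be the number of records revealed after $r$ runs, with $N_0=0$. The sequence $b_i^r=\mathbb E[a_i\mid\mathcal G_{N_r\wedge\nu_i}]$ is a martingale in $r$. By (4) and orthogonality of increments, some $r\in[K]$ satisfies

$$
\sum_i\mathbb E\|b_i^{r-1}\|^2\le2\alpha kT,\qquad \sum_i\mathbb E\|b_i^r-b_i^{r-1}\|^2\le\frac{2\alpha kT}{K}.
$$

Every run has the law of the original one, so let $y$ and $V_i$ refer to run $r$. Let $D$ be the set of indices revealed by its end. Then $|D|\le K\rho T$, and $y$, $V_i$ and $D$ are $\mathcal G_{N_r}$-measurable. On $\{i\notin D\}$ we have $\mathbb E[a_i\mid\mathcal G_{N_r}]=b_i^r$. The sum to be bounded thus equals

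$$
\mathbb E\sum_{i\notin D}y_i\langle b_i^{r-1},V_i\rangle+\mathbb E\sum_{i\notin D}y_i\langle b_i^r-b_i^{r-1},V_i\rangle+\mathbb E\sum_{i\in D}y_i\langle a_i,V_i\rangle. \tag{5}
$$

**Bounding the terms.** The transcript stopped at $N_{r-1}\wedge\nu_i$ is a function of $(Z,M,x,\omega_{<r})$, and $\omega_{\ge r}$ is independent of these variables given $Z$. Hence $b_i^{r-1}$ is a function of them as well, and it is independent of $\omega_r$ given $Z$. Therefore

$$
\sum_i\mathbb E\langle b_i^{r-1},V_i\rangle^2\le2\alpha\lambda kT .
$$

The norm bound on $V_i$ gives

$$
\sum_i\mathbb E\langle b_i^r-b_i^{r-1},V_i\rangle^2\le\frac{2\alpha\lambda dkT}{K}.
$$

Since $a_i$ and $V_i$ are independent given $Z$,

$$
\mathbb E\sum_{i\in D}\langle a_i,V_i\rangle^2\le\Big(K\rho T\sum_i\mathbb E\langle a_i,V_i\rangle^4\Big)^{1/2}\le4\alpha\lambda dT\sqrt{K\rho}.
$$

Take $K=\lceil k^{2/3}\rho^{-1/3}\rceil$, or $K=d$ if $\rho=0$. Each of the three bounds is then at most $C\alpha\lambda d\,\theta T$. Cauchy–Schwarz in (5) completes the proof. □

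The third lemma is the main step. It does not use convexity.

**Lemma A.3.** *Let Assumption 3.1 hold and $\eta\le1$. Consider a learner with budget $k$ and an $(\varepsilon,\delta)$-unlearner with $\rho T$ rereads. Put $\mathcal S_i=[i]\setminus W$ in the one-pass case and $\mathcal S_i=[T]\setminus W$ in the multi-pass case. Let $\psi_i=\psi_i(x_i,\mu,z_{\mathcal S_i})$ be $(\beta/d)$-sub-Gaussian in $x_i$ for all values of its other arguments. If $\Gamma=(T\,\mathbb E\|\hat Y\|^2)^{1/2}<\infty$, then*

$$
\Big|\sum_i\mathbb E\,\hat Y_i\Big\langle\psi_i,\sum_{t\notin\mathcal S_i}s_t\Big\rangle\Big|\le C\beta\,\eta^{1/4}\,\Gamma .
$$

*Proof.* Write $\Lambda(v)=\sum_i\mathbb E\,\hat Y_i\langle\psi_i,v_i\rangle$. If the $v_i$ are functions of $(\mu,z,F)$, Cauchy–Schwarz gives

$$
|\Lambda(v)|\le\Gamma\Big(\frac\beta d\max_i\mathbb E\|v_i\|^2\Big)^{1/2}. \tag{6}
$$

Suppose also that $v_i$ is $\alpha$-sub-Gaussian and that $E_i$ is an event in $\sigma(\mu,z,F)$ of probability at most $2e^{-d}$. Then $\mathbb E\|v_i\|^2\mathbf 1_{E_i}\le C\alpha de^{-d/2}\le C\alpha$. By (6), setting each $v_i$ to zero on $E_i$ changes $\Lambda(v)$ by at most

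$$
C\,\Gamma\sqrt{\alpha\beta/d}. \tag{7}
$$

In the one-pass case put $W_i=W\cap[i]$ and $Q_i=\sum_{t>i}s_t$. In the multi-pass case put $W_i=W$ and $Q_i=0$. With $c_t=1-\mathbf 1[t\in F]/\gamma$ for $t\in W$,

$$
\sum_{t\notin\mathcal S_i}s_t=\underbrace{\frac1\gamma\sum_{t\in F\cap W_i}s_t}_{U_i}+\underbrace{\sum_{t\in W_i}c_ts_t}_{V_i}+\;Q_i .
$$

**Forget contribution.** Let $h_i=\langle\psi_i,U_i\rangle$ and $u=\hat Y/\|\hat Y\|$, with $u=0$ if $\hat Y=0$. Then $\Lambda(U)^2\le\mathbb E\|\hat Y\|^2\cdot\mathbb E\langle u,h\rangle^2$.

Let $P$ and $P^\circ$ be the two joint laws in Definition 3.3, extended to include $\mu$. In both, $\mu$ is drawn from the posterior given $z$, so the inequality in the definition still holds. The measure $(P-e^\varepsilon P^\circ)_+$ is dominated by $P$ and has mass at most $\delta$. Hence

$$
\mathbb E_P\langle u,h\rangle^2\le e^\varepsilon\,\mathbb E_{P^\circ}\langle u,h\rangle^2+\sqrt{\delta\,\mathbb E\|h\|^4}.
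$$

Since $m\le\gamma T$, the vector $U_i$ is $(\beta/\gamma)$-sub-Gaussian. Thus $\mathbb E\|h\|^4\le T\sum_i\mathbb Eh_i^4\le256\,T^2\beta^4/\gamma^2$.

Under $P^\circ$, condition on $\mu$, $F$, the retained data and the output. This fixes $u$. It also fixes the matrix $\Psi$ with rows $\psi_i$, because $\mathcal S_i\cap F=\emptyset$. The scores $(s_t)_{t\in F}$ remain independent and centered, with covariance at most $(\beta/T)I$. Moreover,

$$
\langle u,h\rangle=\frac1\gamma\sum_{t\in F}\Big\langle s_t,\sum_{i:\,t\in W_i}u_i\psi_i\Big\rangle ,
$$

and each inner sum has norm at most $\|\Psi\|_{\rm op}$. The rows of $\Psi$ are independent given $(\mu,z)$, so

$$
\mathbb E_{P^\circ}\langle u,h\rangle^2\le\frac{m\beta}{\gamma^2T}\,\mathbb E\|\Psi\|_{\rm op}^2\le\frac{C_0\beta^2T}{\gamma d}.
$$

Therefore $|\Lambda(U)|\le C\beta\Gamma\sqrt\eta$.

**Window contribution.** The vector $(c_t)_{t\in W}$ is centered and exchangeable, and its entries sum to zero. Direct calculation gives

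$$
\sum_{t\in W}c_t^2=\frac{|W|(1-\gamma)}\gamma\le\frac T\gamma,\qquad \mathrm{Cov}\big((c_t)\big)\preceq\frac{|W|-m}{|W|-1}\cdot\frac I\gamma\preceq\frac I\gamma .
$$

(If $|W|=1$, the vector is zero.) Thus $V_i$ is $(\beta/\gamma)$-sub-Gaussian, and

$$\mathbb E[V_iV_i^\top\mid\mu,z]\preceq\frac1\gamma\sum_{t\le T}s_ts_t^\top .$$

Set $V_i$ to zero if $\|\sum_ts_ts_t^\top\|_{\rm op}>C_0\beta$ or $\|V_i\|^2>C_0\beta d/\gamma$. This event has probability at most $2e^{-d}$, so by (7) the change in $\Lambda(V)$ is at most $C\beta\Gamma/\sqrt{\gamma d}$.

Apply Lemma A.2 to the truncated vectors, with $Z=(\mu,z)$, $M=M_T$, $a_i=\psi_i$, $\alpha=\beta/d$ and $\lambda=C_0\beta/\gamma$. Let $\omega$ consist of $F$ and the unlearner's coins. The information condition follows from (2), because the records and the state are independent of $\mu$ given the texts. We obtain

$$|\Lambda(V)|\le C\beta\Gamma\sqrt{\theta/\gamma}\le C\beta\Gamma\sqrt\eta .$$

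**Future contribution.** This term arises only in the one-pass case. Split $[T]$ into at most $L$ consecutive blocks of length at most $\lceil T/L\rceil$. If $i$ lies in the block ending at $j$, write

$$Q_i=\sum_{i<t\le j}s_t+\sum_{t>j}s_t .$$

The first sum has at most $T/L$ terms. By (6), these sums contribute at most $\beta\Gamma/\sqrt L$.

The second sum is $\beta$-sub-Gaussian given $(\mu,z_{1:j})$. Set it to zero when its squared norm exceeds $C_0\beta d$. By (7), the total change is at most $C\beta\Gamma/\sqrt d$.

For each block, apply Lemma A.2 to the records $x_{1:j}$, with $Z=(\mu,z_{1:j})$, $M=M_j$, $a_i=\psi_i$, $\alpha=\beta/d$ and $\lambda=C_0\beta$. Let $\omega$ contain the later texts and records, all later coins, and $F$. The algorithm finishes training from $M_j$, runs the unlearner, and outputs the coordinates of $\hat Y$ in the block, with zeros elsewhere. Training never revisits $x_{1:j}$, so at most $\rho T$ of these records are read. Summing over blocks with Cauchy–Schwarz gives $C\beta\Gamma\sqrt{L\theta}$.

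Taking $L=\lceil\theta^{-1/2}\rceil$ yields $|\Lambda(Q)|\le C\beta\Gamma\theta^{1/4}$. Since $\theta\le\eta\le1$, the three contributions prove the claim. □

### A.2 Proofs for Sections 3 and 4

**Proof of Theorems 3.4 and 4.1.** Define $\mathcal S_i$ as in Lemma A.3, and let $n_i=|\mathcal S_i|$. In the one-pass case, $n_i$ equals $i$ before the window, $\tau T$ inside it, and $i-wT$ after it. Hence $\frac1T\sum_i\ell(n_i)=R^\star(\tau,w)$. In the multi-pass case, $n_i=(1-w)T$ for all $i$.

*Lower bound.* Since $\ell\le1$, we may assume $R\le1$ and $\eta\le1$. Then $\Gamma\le2T$. Let $\bar Y_i=\mathbb E[Y_i\mid x_i,z_{\mathcal S_i}]$. Orthogonality gives

$$
\mathbb E(\hat Y_i-Y_i)^2=\ell(n_i)+\mathbb E(\hat Y_i-\bar Y_i)^2-2\,\mathbb E\,\hat Y_i(Y_i-\bar Y_i).
$$

The output is independent of $\mu$ given the data. Lemma A.1, with $\mathcal S=\mathcal S_i$ and $\mathcal S'=[T]$, therefore gives

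$$
\mathbb E\,\hat Y_i(Y_i-\bar Y_i)=\mathbb E\,\hat Y_i\Big\langle\psi_i,\sum_{t\notin\mathcal S_i}s_t\Big\rangle .
$$

Average over $i$ and apply Lemma A.3. With no request, take $W=\emptyset$, so that only the future contribution is present.

*Upper bound.* For $B\ge2$, split $[T]$ into at most $B$ consecutive blocks of length at most $\lceil T/B\rceil$. Let $\mathcal W$ consist of the empty set and all unions of consecutive blocks, so $|\mathcal W|\le B^2$. When $x_i$ arrives, store for each $W'\in\mathcal W$ the value

$$\mathbb E[Y_i\mid x_i,z_{[i]\setminus W'}],$$

rounded to the nearest multiple of $1/B$. A two-pass learner first reads all texts and uses $[T]\setminus W'$ instead.

Each entry is $1/B$ times an integer of mean absolute value at most $B+1$, so it has entropy at most $C\log B$. The budget used is at most $CB^2\log B$, which is at most $k$ for $B=\lfloor ck^{1/3}\rfloor$. If this $B$ is below $2$, the zero output already satisfies (b).

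On request $F$, release the entries for the smallest $W'\in\mathcal W$ containing $F$. They depend only on $F$ and the retained data, which gives $(0,0)$-unlearning. Since $|W'\setminus W|\le2T/B$, Lemma A.1 bounds the risk on record $i$ by

$$\ell(n_i)+\frac{2\beta^2}{B}+\frac1{4B^2}.$$

With no request, release the entries for $W'=\emptyset$. □

**Proof of Corollary 3.5.** The identities follow from (1), and $\ell$ is non-increasing. To retrain, store $\mathbb E[Y_i\mid x_i,z_{[i]\setminus F}]$, rounded as above. Each record loses at most $m\le\gamma T$ texts, which costs at most $\beta^2\gamma$ by Lemma A.1. □

**Proof of Proposition 3.7.** Gaussian integration by parts gives $a(x)=\mathbb E_\mu[\mu\,g(x,\mu)]$, so $\kappa\le1$ by Bessel's inequality. We may again assume $R\le1$ and $\eta\le1$. Put

$$
\psi_i=\frac{a(x_i)}{1+\beta n_i/T},\qquad \kappa_i=\frac{\kappa}{1+\beta n_i/T},\qquad H_i=\Big\langle\psi_i,\ \mu-\sum_{t\in\mathcal S_i}s_t\Big\rangle .
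$$

By Jensen's inequality, $\psi_i$ is $(\beta/d)$-sub-Gaussian. The vectors $\mu,s_1,\dots,s_T$ are uncorrelated and independent of $x_i$, so $\mathbb EH_i^2\le\kappa_i$.

For almost every value of the data and output, the function $\mu\mapsto(g(x_i,\mu)-\hat Y_i)\,\pi_0(\mu)\prod_tp_\mu(z_t)$ and its gradient are integrable, by Cauchy–Schwarz. Its derivative along $\psi_i$ therefore integrates to zero, which gives

$$
\mathbb E\,(Y_i-\hat Y_i)\Big\langle\psi_i,\ \mu-\sum_{t\le T}s_t\Big\rangle=\kappa_i .
$$

Also, $\mathbb E\,Y_i\langle\psi_i,s_t\rangle=0$ for every $t$. Hence

$$
\mathbb E(Y_i-\hat Y_i)^2\ge2\,\mathbb E(Y_i-\hat Y_i)H_i-\mathbb EH_i^2\ge\kappa_i-2\,\mathbb E\,\hat Y_i\Big\langle\psi_i,\sum_{t\notin\mathcal S_i}s_t\Big\rangle .
$$

Average over $i$ and apply Lemma A.3. □

**Proof of Proposition 4.2.** Let $\sigma^2=T/\beta$, and let $\hat\mu_i=\sum_{t\le i}z_t/(\sigma^2+i)$ be the posterior mean. Using independent noise, the learner stores

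$$
\tilde x_i=x_i+N\big(0,\tfrac dkI\big),\qquad y_i=\frac{\langle x_i,\hat\mu_i\rangle}{\sqrt d}+N\big(0,\tfrac1k\big).
$$

Given the texts, their information about $x_i$ is at most

$$\frac d2\log\Big(1+\frac kd\Big)+\frac12\,\mathbb E\log\Big(1+\frac{k\|\hat\mu_i\|^2}d\Big)\le k,$$

so (2) holds. The unlearner computes $\Delta_i=\sum_{t\in F,\,t\le i}z_t/(\sigma^2+i)$ and outputs

$$
\hat Y_i=y_i-\frac{\langle\tilde x_i,\Delta_i\rangle}{\sqrt d}+N\Big(0,\frac{(5\beta\gamma d-\|\Delta_i\|^2)_+}{k}\Big).
$$

Given the data and $F$, these outputs are independent Gaussians. Their means $\langle x_i,\hat\mu_i-\Delta_i\rangle/\sqrt d$ involve only retained data. Their variances are $(1+\max\{\|\Delta_i\|^2,5\beta\gamma d\})/k$.

Given $F$, put $m_i=|F\cap[i]|$. The coordinates of $\Delta_i$ are independent centered Gaussians with variance

$$\frac{m_i(\sigma^2+m_i)}{(\sigma^2+i)^2}\le\frac m{\sigma^2}\le\beta\gamma .$$

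Since $\Pr[\chi_d^2>5d]\le e^{-d}$, all output variances equal $(1+5\beta\gamma d)/k$ outside an event of probability at most $Te^{-d}$. Taking $\hat Y^\circ$ with the same means and this fixed variance proves the unlearning guarantee.

The mean of $\hat Y_i$ has squared error $\ell(i)+\mathbb E\|\Delta_i\|^2/d\le\ell(i)+\beta\gamma$. Its expected variance is at most $(1+6\beta\gamma d)/k$. Averaging over $i$ proves the risk bound. □

**Proof of Remark 4.3.** A single-topic learner can place its stream at a uniformly random topic index and simulate the other topics. It keeps that index, and the other topics' parameters and texts, alongside the simulated state. Given all texts, the records of different topics are independent, so their mutual informations with the simulated state sum to at most $kGT$. Averaging over the index gives (2). The unlearner and its reference can be simulated in the same way, so Theorem 3.4(a) applies. □
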